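# Adam Can Converge Beyond $\beta_1<\sqrt{\beta_2}$, but Only with $\epsilon>0$ and at a Slower Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022) proved that unmodified Adam converges on a fixed class of smooth finite sums when $\beta_2$ is large and $\beta_1<\sqrt{\beta_2}$. We determine how far the second condition can be relaxed. The answer depends on the stability constant $\epsilon$. If $\epsilon=0$, the condition cannot be relaxed at all. For every $\beta_1>\sqrt{\beta_2}$, Adam diverges to infinity on a noiseless smooth convex function of two variables, and it can also fail when $\beta_1=\sqrt{\beta_2}$. If $\epsilon>0$, the condition can be removed: above a threshold on $\beta_2$ that does not involve $\beta_1$, Adam converges for every $\beta_1\in[0,1)$, without bounded gradients. The removal has a polynomial cost in $1/\epsilon$, for which we prove upper and lower bounds that match up to logarithms. As a consequence, under strong growth and with stepsizes $\eta/\sqrt k$, the best worst-case rate over all choices of $\eta$ and $\epsilon$ is $T^{-r+o(1)}$. Here $r=1/2$ if $\beta_1\le\sqrt{\beta_2}$, and $r=\frac{\log\beta_2}{4\log(\beta_2/\beta_1)}\in(\frac14,\frac12)$ otherwise.

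## 1 Introduction

Consider the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=0}^{n-1}f_i(x).$$
Adam (Kingma and Ba, 2015) can fail on it if the problem is chosen after the hyperparameters (Reddi et al., 2018). Zhang et al. (2022) reversed this order. For a fixed function class satisfying the strong growth condition, their main result reads as follows.

> *If $\beta_2$ is large enough and $\beta_1<\sqrt{\beta_2}$, then the smallest gradient norm over $T$ epochs is $\mathcal O(\log T/\sqrt T)$.*

They support the first hypothesis with a counterexample for small $\beta_2$. No example supports the second. In their $(\beta_1,\beta_2)$ phase diagram, the part of the large-$\beta_2$ strip with $\beta_1\ge\sqrt{\beta_2}$ is blank.

The second hypothesis enters their proof through a bound on the normalized update $m/\sqrt v$. That bound fails past the curve $\beta_1=\sqrt{\beta_2}$, but this alone does not imply divergence. The update becomes large only in a coordinate whose gradient has collapsed, and smoothness limits how quickly a gradient can collapse. This leads to the question:

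> *Is $\beta_1=\sqrt{\beta_2}$ a real boundary for Adam, and what happens on its other side?*

We answer it in the setting of Zhang et al. Let $p=\log\beta_2/(2\log\beta_1)$, so that $p>1$ exactly when $\beta_1>\sqrt{\beta_2}$.

- **With $\epsilon>0$, Adam converges for every $\beta_1$.** The required threshold on $\beta_2$ is independent of $\beta_1$, and there is no threshold for full-batch Adam (Theorem 3.1).
- **The cost is determined up to logarithms.** Past the curve, Adam behaves as if the initial optimality gap had been increased by $L\eta^2(L\eta/\epsilon)^{2(p-1)}$, where $L$ is the smoothness constant. A noiseless example attains this (Theorem 3.2).
- **Tuning $\eta$ and $\epsilon$ cannot remove the cost.** The optimal rate exponent is $p/(4p-2)$. It leaves $1/2$ exactly at the curve and tends to $1/4$ as $\beta_1\to1$ (Theorem 3.3).
- **With $\epsilon=0$, the strict inequality is necessary.** Past the curve, Adam spirals to infinity on a noiseless convex problem, however large $\beta_2$ is (Theorem 3.4).

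## 2 Preliminaries

### 2.1 Review of Adam

We number the steps $t=1,2,\dots$. Epoch $k$ consists of the steps $(k-1)n<t\le kn$. In each epoch the indices $\tau_t$ run through a permutation of $\{0,\dots,n-1\}$. With coordinatewise operations and $x_1=0$, Adam is
$$
\begin{aligned}
g_t&=\nabla f_{\tau_t}(x_t),& m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,& v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
u_t&=\frac{m_t}{\sqrt{v_t}+\epsilon},& x_{t+1}&=x_t-\eta_tu_t,& \eta_t&=\frac{\eta}{\sqrt{\lceil t/n\rceil}}.
\end{aligned}
$$
Here $0\le\beta_1<1$, $0<\beta_2<1$, $\eta>0$, $\epsilon\ge0$, and $0/0=0$. This is Algorithm 1 of Zhang et al., with $\eta$ equal to their $\eta_1/\sqrt n$. All results hold both for their initialization, $m_0=\nabla f(x_1)$ and $v_0=\max_i\nabla f_i(x_1)^2$, and for $m_0=v_0=0$.

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$.

**Assumption 2.2.** $\sum_i\|\nabla f_i(x)\|^2\le D_1\|\nabla f(x)\|^2+D_0$ for all $x$.

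Fix $n$, $d$, $L>0$, $\Delta>0$, $D_0\ge0$ and $D_1\ge1/n$, and let $\mathcal F$ be the resulting class. The case $D_0=0$ is the strong growth condition. An instance is *noiseless* if all the $f_i$ are equal. Such an instance satisfies Assumption 2.2 automatically, and the sampling order has no effect on it.

We measure progress by
$$\mathcal G_T=\min_{1\le k\le T}\|\nabla f(x_{(k-1)n+1})\|.$$
We write
$$p=\max\Big\{1,\frac{\log\beta_2}{2\log\beta_1}\Big\},\qquad \lambda=\frac{L\eta}{\epsilon},$$
with $p=1$ if $\beta_1=0$. Positive constants $c,C,T_0$ depend only on $\beta_1,\beta_2,n,d$, and may change from line to line.

### 2.2 Related Works

The large-$\beta_2$ theory began with RMSProp (Shi et al., 2021). Zhang et al. (2022) extended it to Adam, and their journal version (Zhang et al., 2026) keeps the hypothesis $\beta_1<\sqrt{\beta_2}$. Défossez et al. (2022) and Wang et al. (2023) also work on this side of the curve. Li et al. (2023) allow any $\beta_2$ when $\epsilon>0$, but choose the stepsize and $1-\beta_1$ small in terms of the target accuracy.

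The closest work on the other side is by Gould and Tanaka (2024). They derive a continuous-time bound on the update that grows exponentially outside a stability region, and they observe such growth in experiments. Ferbach et al. (2026) derive a related stability condition for sparse gradients. Nguyen (2025) bounds the discounted regret for $\beta_1\ge\sqrt{\beta_2}$ using exponentially decaying stepsizes. To our knowledge, none of these works proves divergence on a smooth objective or a sharp rate in this region.

Heilman and Mohanty (2026) give online counterexamples for all $(\beta_1,\beta_2)$. Their noise level depends on the hyperparameters, so the class is not fixed. Toint (2023) gives a noiseless counterexample for a constant stepsize. Our examples are noiseless and use diminishing stepsizes.

We borrow four techniques.

- Prescribing gradients and then interpolating follows Cartis et al. (2010).
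- Following an overshoot by a long shallow slope follows the lower bound for untuned SGD of Yang et al. (2023).
- Smoothing a maximum of affine functions is standard in convex lower bounds (Guzmán and Nemirovski, 2015).
- Comparing Adam with its moments at a frozen iterate is in the spirit of Dereich and Jentzen (2024).

## 3 Main Results

### 3.1 Convergence Results

Our large-$\beta_2$ condition is
$$64\,(n-1)(1-\beta_2)\sqrt{ndD_1}\le1.\tag{1}$$
It does not involve $\beta_1$, and it always holds when $n=1$.

**Theorem 3.1.** *Assume (1) and one of the following:*

*(a) $\beta_1<\sqrt{\beta_2}$ and $\epsilon\ge0$. In this case put $U=1$.*

*(b) $\beta_1\ge\sqrt{\beta_2}$ and $\epsilon>0$. In this case put $U=(1+\lambda)^{p-1}$. If $\beta_1=\sqrt{\beta_2}$, replace $p$ by any fixed number larger than $1$, on which the constants may then depend.*

*Then for every $f\in\mathcal F$, every sequence of permutations and every $T\ge T_0$,*
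$$\mathcal G_T\le\max\Big\{C\big(A_T+\sqrt{\epsilon A_T}\big),\ 64(n-1)(1-\beta_2)\sqrt{ndD_0}\Big\},\qquad A_T=\frac{\Delta+L\eta^2U^2\log T}{\eta\sqrt T}.$$

**Remark 1: the limiting neighborhood.** The second entry of the maximum is independent of $\beta_1$ and $\epsilon$. It vanishes under strong growth and tends to zero as $\beta_2\to1$. Crossing the curve changes only the first entry.

### 3.2 Lower Bounds

The factor $U^2$ in Theorem 3.1 is necessary.

**Theorem 3.2.** *Let $\beta_1>\sqrt{\beta_2}$, $d\ge3$, $\eta>0$ and $0<\epsilon\le\sqrt{L\Delta}$. Put $U=(1+\lambda)^{p-1}$ and $\ell=\log(e+\lambda)$. For every $T\ge1$ there is a noiseless $f\in\mathcal F$ with*
$$\mathcal G_T\ge c\min\Big\{B_T+\sqrt{\epsilon B_T},\ \frac{\sqrt{L\Delta}}{\ell}\Big\},\qquad B_T=\frac{\Delta+L\eta^2U^2\ell^{-2p}}{\eta\sqrt T}.$$

**Remark 2: tightness.** Smoothness alone gives $\mathcal G_T\le\sqrt{2nL\Delta}$. So for $D_0=0$, Theorems 3.1 and 3.2 agree simultaneously in $L,\Delta,\eta,\epsilon,T$, up to powers of $\log T$ and $\ell$.

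A larger $\epsilon$ reduces $U$ but increases $\sqrt{\epsilon A_T}$. The next theorem finds the best compromise. Let $W_T(\eta,\epsilon)$ be the supremum of $\mathcal G_T$ over $\mathcal F$ and over all sampling orders.

**Theorem 3.3.** *Assume (1), $d\ge3$ and $D_0=0$, and put $r=p/(4p-2)$. For every $\beta_1\in[0,1)$,*
$$\inf_{\eta>0,\ \epsilon\ge0}W_T(\eta,\epsilon)=\sqrt{L\Delta}\;T^{-r+o(1)}.$$
*If $\beta_1>\sqrt{\beta_2}$, then $r=\frac{\log\beta_2}{4\log(\beta_2/\beta_1)}$, and for $T\ge T_0$,*
$$\frac{c\,T^{-r}}{\log T}\le\frac1{\sqrt{L\Delta}}\inf_{\eta>0,\ \epsilon\ge0}W_T(\eta,\epsilon)\le C\,T^{-r}\log T.$$

**Remark 3: the exponent.** The infimum allows $\eta$ and $\epsilon$ to depend on $T$, $L$ and $\Delta$. For example, $\beta_1=\beta_2^{1/4}$ gives $r=1/3$. Full-batch Adam with $(\beta_1,\beta_2)=(0.99,0.95)$ has $r\approx0.31$.

### 3.3 Divergence Results

**Theorem 3.4.** *Let $\epsilon=0$, $d\ge2$ and $\eta>0$.*

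*(a) If $\beta_1>\sqrt{\beta_2}$, there is a noiseless convex $f\in\mathcal F$, attaining its minimum, for which $\|x_t\|$, $f(x_t)$ and $\|\nabla f(x_t)\|$ all tend to infinity.*

*(b) If $\beta_1=\sqrt{\beta_2}$, there is a noiseless $f\in\mathcal F$ with $\inf_t\|\nabla f(x_t)\|>0$.*

**Remark 4: small positive $\epsilon$.** On the function in (a), each iterate is continuous in $\epsilon$ at $0$. Hence $\sup_t\|\nabla f(x_t)\|\to\infty$ as $\epsilon\downarrow0$ on one fixed convex problem.

## 4 Reconciling Our Results with Zhang et al. (2022)

The table describes the whole strip (1) under strong growth, for $d\ge3$. Rates are worst-case, up to factors $T^{o(1)}$.

| | $\epsilon=0$ | Fixed $\eta$ and fixed $\epsilon>0$ | Best $(\eta,\epsilon)$ |
|---|---|---|---|
| $\beta_1<\sqrt{\beta_2}$ | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-1/2}$ |
| $\beta_1=\sqrt{\beta_2}$ | can fail to converge | $T^{-1/4}$ | $T^{-1/2}$ |
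| $\beta_1>\sqrt{\beta_2}$ | can diverge to infinity | $T^{-1/4}$, with a factor polynomial in $1/\epsilon$ | $T^{-p/(4p-2)}$ |

**Case I: $\epsilon=0$.** This is the case treated in their main proof, and the top-left entry is their rate. Theorem 3.4 shows that their hypothesis on $\beta_1$ is optimal. Their own counterexample exploits gradient noise and is cured by increasing $\beta_2$ with $\beta_1$ fixed. Ours has no noise and persists at every point beyond the curve, including points arbitrarily close to $(1,1)$.

**Case II: $\epsilon>0$.** Convergence extends to the entire strip. For fixed $\epsilon>0$, the rate is $T^{-1/4}$ on both sides of the curve, because Adam resembles gradient descent once gradients fall below $\epsilon$. The lower bound follows from Proposition B.3(i) with $\varsigma=c\sqrt{\epsilon\Delta/\eta}\,T^{-1/4}$. Their rate $\log T/\sqrt T$ therefore does not extend uniformly over the class to a fixed positive $\epsilon$.

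## 5 Proof Ideas

**Issue I: no a priori bound on the update.** Suppose a coordinate receives a gradient $G\gg\epsilon$ and then only zeros. Its update grows by the factor $\beta_1/\sqrt{\beta_2}$ per step until $\sqrt v$ reaches $\epsilon$. It peaks at order $(G/\epsilon)^{1-1/p}$, and $G$ is not assumed bounded.

**Solution to Issue I.** Only a *drop* in the gradient produces this growth. If updates have size at most $M$, smoothness limits each drop to order $L\eta M$. This gives $M\lesssim(1+\lambda M)^{1-1/p}$, and hence $M\lesssim(1+\lambda)^{p-1}$ (Lemma A.1).

**Issue II: attaining this bound.** One impulse of the natural size $L\eta$ produces an update of order only $\lambda^{1-1/p}$. A larger impulse in the same coordinate would enlarge its $v$ and cancel the long step.

**Solution to Issue II.** Two coordinates take turns. While one takes long steps, it carries the iterate across a bump that gives the other a larger impulse. After $\mathcal O(\log^2\lambda)$ steps, this relay reaches the bound of Issue I up to logarithms (Lemma B.2). The last long step lands on a high plateau, which Adam must descend slowly.

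For the convex example, walls replace the bumps. Adam slides slowly down one wall while accelerating along it, and then overshoots into a steeper perpendicular wall. Repeating this produces an outward square spiral.

## 6 Conclusions

The curve $\beta_1=\sqrt{\beta_2}$ is a real boundary for Adam. Without $\epsilon$, it separates convergence from divergence. With a tuned $\epsilon$, it marks where the rate $T^{-1/2}$ is lost.

The rate bounds concern the schedule $\eta/\sqrt k$, and the matching lower bounds use nonconvex functions with $d\ge3$. We have not optimized the logarithmic factors, the constants or the threshold (1). The optimal exponent for convex problems remains open.

## References

- C. Cartis, N. Gould, Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 2010.
- A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
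- S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.
- D. Ferbach, C. Paquette, G. Gidel, K. Everett, E. Paquette. Logarithmic-time schedules for scaling language models with momentum. arXiv:2602.05298, 2026.
- R. Gould, H. Tanaka. Continuous-time analysis of adaptive optimization and normalization. arXiv:2411.05746, 2024.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
- D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.
- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.
- Q. Nguyen. How to set $\beta_1,\beta_2$ in Adam: An online learning perspective. arXiv:2510.03478, 2025.
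- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- N. Shi, D. Li, M. Hong, R. Sun. RMSprop converges with proper hyper-parameter. *ICLR*, 2021.
- Ph. Toint. Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. Preprint, 2023.
- B. Wang, J. Fu, H. Zhang, N. Zheng, W. Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. arXiv:2310.17998, 2023.
- J. Yang, X. Li, I. Fatkhullin, N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. *NeurIPS*, 2023.
- Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.
- Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

## Appendix Organization

Appendix A proves Theorem 3.1. Appendix B proves Theorems 3.2 and 3.3. Appendix C proves Theorem 3.4.

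Throughout, $\alpha=1-\beta_1$ and $\delta=1-\beta_2$. The stepsizes satisfy
$$\eta_t\ge\eta/\sqrt t,\qquad \eta_t\le\eta_s\le\sqrt{1+t-s}\;\eta_t\quad(s\le t).\tag{2}$$

## A Proof of Theorem 3.1

When a coordinate is fixed, we omit its index and write $\partial f_i$ for the corresponding partial derivative. Under either initialization,
$$|m_0|\le n\sqrt{v_0}\le n\max_i|\partial f_i(x_1)|,\qquad \sqrt{v_{t-j}}\le\beta_2^{-j/2}\sqrt{v_t},\qquad |g_{t-j}|\le\beta_2^{-j/2}\sqrt{v_t/\delta}.\tag{3}$$

### A.1 Bounding the update

**Lemma A.1.** *In both cases of Theorem 3.1, $\sup_t\|u_t\|_\infty\le CU$.*

*Proof.* In case (a), expand $m_t$, apply (3), and sum a geometric series with ratio $\beta_1/\sqrt{\beta_2}<1$.

In case (b), put $q=\beta_2^{-(1-1/p)/2}>1$, so that $\beta_1\le q\sqrt{\beta_2}$. Fix $N$, and let
$$M=\max_{t\le N}\|u_t\|_\infty,\qquad E=L\sqrt d\,\eta M.$$
Fix a coordinate. For $1\le s,s'\le N$ we have $|\partial f_i(x_s)-\partial f_i(x_{s'})|\le E|s-s'|$. We claim that
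$$|m_s|\le C(\sqrt{v_s}+E)\qquad(0\le s\le N).\tag{4}$$

For $s\le2n$, this follows from (3). For $s>2n$, every index is used during the last $2n$ steps, so
$$\max_i|\partial f_i(x_s)|\le V:=\beta_2^{-n}\sqrt{v_s/\delta}+2nE.$$
Hence $|g_{s-j}|\le V+jE$ and $|m_0|\le n(V+sE)$. Summing with the weights of $m_s$ proves (4).

Now let $t\le N$ and $0\le J\le t$. By (3) and (4),
$$|m_t|\le\beta_1^J|m_{t-J}|+\alpha\sum_{j<J}\beta_1^j|g_{t-j}|\le Cq^J\big(\sqrt{v_t}+\beta_2^{J/2}E\big).$$
The final bound also holds for $J>t$, since (3) gives $|m_t|\le Cq^t\sqrt{v_t}$.

Choose the least $J\ge0$ with $\beta_2^{J/2}E\le\epsilon$. Then
$$|u_t|\le Cq^J\le C(1+E/\epsilon)^{1-1/p}.$$
Maximizing over coordinates and $t\le N$ gives $M\le C(1+\lambda M)^{1-1/p}$. If $M\ge1$, it follows that $M^{1/p}\le C(1+\lambda)^{1-1/p}$. Thus $M\le CU$, uniformly in $N$. ∎

### A.2 Descent over a block of epochs

Extend $\tau_s$ to $s\le0$ by arbitrary permutations.

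**Lemma A.2.** *Let $b_0,\dots,b_{n-1}$ have mean $\bar b$. If $(w_s)$ is nonnegative, monotone and summable on an interval of integers, then*
$$\Big|\sum_sw_s(b_{\tau_s}-\bar b)\Big|\le\big(\max_sw_s\big)\sum_i|b_i-\bar b|.$$

*Proof.* First take $w\equiv1$ on a finite interval. Complete epochs contribute zero. There are at most two incomplete epochs, and each contributes at most $\frac12\sum_i|b_i-\bar b|$ in absolute value. For general weights, write $w_s=\int_0^{\max w}\mathbf 1\{w_s>y\}\,dy$. Each of these level sets is a finite interval. ∎

If $n\ge2$, put $\theta=(n-1)\delta$. If $n=1$, we may take $D_0=0$ and $D_1=1$, and we put $\theta=1/(64\sqrt d)$. In both cases,
$$(n-1)\delta\le\theta\le\frac1{64\sqrt{ndD_1}}\le\frac1{64}.$$
Let
$$R=64\theta\sqrt{ndD_0},\qquad K=\lceil1/\theta\rceil,\qquad \bar U=\max\{1,\sup_t\|u_t\|_\infty\}\le CU.$$
Choose a constant $k_0\ge K$ with $2n^{3/2}\max\{\beta_1,\sqrt{\beta_2}\}^{n(k_0-1)}\le\theta$.

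**Lemma A.3.** *Let $I$ be the set of steps in epochs $k,\dots,k+K-1$, where $k\ge k_0$. Let $x$ and $x^+$ be the iterates before and after these steps, and let $h=\sum_{t\in I}\eta_t$. If $\|\nabla f(x)\|\ge\varsigma>R$, then*
$$f(x^+)\le f(x)-c\,h\,\frac{\varsigma^2}{\varsigma+\epsilon}+\frac{CL\eta^2U^2}{k}.$$

*Proof.* Put $\eta_*=\eta/\sqrt k$. Since $k\ge K$, we have $h\ge nK\eta_*/\sqrt2$, so $n\eta_*\le\sqrt2\,\theta h$. Fix a coordinate and define
$$a_i=\partial f_i(x),\qquad \mu=\frac1n\sum_ia_i,\qquad \sigma^2=\frac1n\sum_ia_i^2,$$
$$\bar m_t=\alpha\sum_{j\ge0}\beta_1^ja_{\tau_{t-j}},\qquad \bar v_t=\delta\sum_{j\ge0}\beta_2^ja_{\tau_{t-j}}^2.$$

*Step 1: the frozen moments.* For each lag $j$, apply Lemma A.2 with weights $\eta_t$, first to $(a_i)$ and then to $(|a_i|)$. For both sequences the sum of absolute deviations is at most $n\sigma$. Averaging over $j$ gives
$$\Big|\sum_{t\in I}\eta_t\bar m_t-h\mu\Big|\le\sqrt2\,\theta h\sigma,\qquad \sum_{t\in I}\eta_t|\bar m_t|\le2h\sigma.\tag{5}$$
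At most $n-1$ of the numbers $a_i^2$ lie below their mean, so $\sum_i|a_i^2-\sigma^2|\le2(n-1)\sigma^2$. Lemma A.2 now gives $|\bar v_t-\sigma^2|\le2\theta\sigma^2$. Hence $|\sqrt{\bar v_t}-\sigma|\le2\theta\sigma$.

*Step 2: the true moments.* For $t\in I$ and $0\le j<t$, (2) gives $\|x_{t-j}-x\|\le C\bar U\eta_*(1+j)^{3/2}$. Therefore
$$|g_{t-j}-a_{\tau_{t-j}}|\le CL\bar U\eta_*(1+j)^{3/2}.$$
Likewise, $|m_0|$ and $\sqrt{v_0}$ are at most $n^{3/2}\sigma+CL\bar U\eta_*t^{3/2}$, while $|\bar m_0|$ and $\sqrt{\bar v_0}$ are at most $\sqrt n\,\sigma$.

Apply the triangle inequality in weighted $\ell_1$ for $m$ and in weighted $\ell_2$ for $\sqrt v$. By the choice of $k_0$, with $E'=CL\bar U\eta_*$,
$$|m_t-\bar m_t|\le\theta\sigma+E',\qquad |\sqrt{v_t}-\sigma|\le3\theta\sigma+E'.\tag{6}$$

*Step 3: the update.* By (6),
$$|u_t|\sigma\le|m_t|+3\theta|u_t|\sigma+\bar UE',$$
so $|u_t|\sigma\le2|m_t|+2\bar UE'$. Since $(\sigma+\epsilon)u_t-m_t=u_t(\sigma-\sqrt{v_t})$, we obtain
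$$|(\sigma+\epsilon)u_t-m_t|\le6\theta|m_t|+2\bar UE'.$$
Using (6) again,
$$|(\sigma+\epsilon)u_t-\bar m_t|\le6\theta|\bar m_t|+2\theta\sigma+4\bar UE'.$$
Sum with weights $\eta_t$ and use (5) and $|\mu|\le\sigma$. This gives
$$\mu\sum_{t\in I}\eta_tu_t\ge h\,\frac{\mu^2-16\theta|\mu|\sigma}{\sigma+\epsilon}-4h\bar UE'.$$
A coordinate with $\sigma+\epsilon=0$ has $\mu=0$ and can be omitted.

*Step 4: summing over coordinates.* Let $\boldsymbol\mu=\nabla f(x)/n$ and $\boldsymbol\sigma$ collect the values of $\mu$ and $\sigma$. Each $\sigma$ is at most $\|\boldsymbol\sigma\|$, and $\|\boldsymbol\mu\|_1\le\sqrt d\|\boldsymbol\mu\|$. Hence
$$\langle\nabla f(x),x-x^+\rangle\ge nh\,\frac{\|\boldsymbol\mu\|\big(\|\boldsymbol\mu\|-16\theta\sqrt d\,\|\boldsymbol\sigma\|\big)}{\|\boldsymbol\sigma\|+\epsilon}-CL\eta_*^2U^2.$$
Assumption 2.2 gives $n\|\boldsymbol\sigma\|\le\sqrt{nD_1}\|\nabla f(x)\|+\sqrt{nD_0}$. By the bound on $\theta$ and $\|\nabla f(x)\|>R$, we get $16\theta\sqrt d\|\boldsymbol\sigma\|\le\frac12\|\boldsymbol\mu\|$. In particular, $\|\boldsymbol\sigma\|\le C\|\boldsymbol\mu\|$. The first term on the right is therefore at least $ch\varsigma^2/(\varsigma+\epsilon)$.

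Finally, $f$ is $nL$-smooth and $\|x^+-x\|\le CU\eta_*$, which proves the lemma. ∎

### A.3 Completing the proof

Suppose $\varsigma:=\mathcal G_T>R$ and $T\ge2k_0$. Before epoch $k_0$, the iterate moves a distance at most $C\eta U$. Since $\|\nabla f(x_1)\|^2\le2nL\Delta$, the gap $f-\inf f$ at the start of that epoch is at most $C(\Delta+L\eta^2U^2)$.

Apply Lemma A.3 to the blocks starting at $k_0,k_0+K,\dots$, up to epoch $T$. Their stepsizes sum to at least $c\eta\sqrt T$. Thus
$$\eta\sqrt T\,\frac{\varsigma^2}{\varsigma+\epsilon}\le C(\Delta+L\eta^2U^2\log T).$$
Solving for $\varsigma$ gives $\varsigma\le C(A_T+\sqrt{\epsilon A_T})$. ∎

## B Proofs of Theorems 3.2 and 3.3

All remaining examples have $f_i=F$ with $F\ge0$. Such an instance lies in $\mathcal F$ if $F$ is $L$-smooth and $nF(x_1)\le\Delta$. Also $\|\nabla f\|\ge\|\nabla F\|$. Unused coordinates do not appear in $F$.

In each construction we prescribe $(g_t)$, compute $(x_t)$ from Adam's recursion, and find $F$ with $\nabla F(x_t)=g_t$. By induction, Adam on $F$ then produces these iterates.

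Under either initialization, in each coordinate,
$$m_t=\sum_{s\le t}\omega_sg_s,\qquad v_t=\sum_{s\le t}\omega'_sg_s^2,\tag{7}$$
where the weights are nonnegative and satisfy
$$\omega_s\ge\alpha\beta_1^{t-s},\qquad \sum_s\omega_s\le n,\qquad \omega_t'\ge\delta,\qquad \sum_s\omega'_s\le1.$$

### B.1 Interpolation

**Lemma B.1.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $x_t,g_t\in\mathbb R^2$ satisfy $\|x_t-x_s\|\ge\kappa\|g_t\|/L$ for all $s\ne t$. Suppose that the nonzero $g_t$ have norms bounded away from zero. Then some $L/4$-smooth $b\ge0$ satisfies $\nabla b(x_t)=g_t$ for all $t$ and $b(x_1)\le\kappa\|g_1\|^2/L$.*

*Proof.* Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ near $0$ and is supported in the open unit ball. With $r_t=\kappa\|g_t\|/(2L)$, put
$$b(x)=\sum_{t:\,g_t\ne0}\big(\|g_t\|r_t+\langle g_t,x-x_t\rangle\big)\,\chi\Big(\frac{x-x_t}{r_t}\Big).$$
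Each term is nonnegative. The supports are disjoint and locally finite, and the $t$-th support contains no $x_s$ with $s\ne t$. The Hessian of the $t$-th term has norm at most $C_\chi\|g_t\|/r_t=2C_\chi L/\kappa$. Take $\kappa=\max\{1,8C_\chi\}$. ∎

### B.2 The relay

**Lemma B.2.** *Let $p>1$ and $\epsilon\ge0$. There is a constant $\Lambda_0\ge e$ with the following property. Whenever $a>0$ and $\Lambda_0\le\Lambda\le L\eta/(a+\epsilon)$, there is an $L/4$-smooth $b\ge0$ on $\mathbb R^2$, with $b(x_1)\le\kappa a^2/L$, on which both coordinates of Adam are nondecreasing. Moreover, at some step $t^*\le C\log^2\Lambda$, one coordinate increases by at least*
$$S=c\,\frac aL\Big(\frac{\Lambda}{\log\Lambda}\Big)^p.$$

*Proof.* Put $\gamma=1-1/p$ and $J=\lceil p\log\Lambda\rceil$. Choose a constant $C_1$ such that, for all $\Lambda\ge e$,
$$\bar t:=C_1\log^2\Lambda\ge1+(J+1)\Big(2+\frac{\log\Lambda}{\log(1/\beta_1)}\Big).$$
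Let $K=\alpha\beta_1^2\Lambda/(\kappa\sqrt{\bar t})$. Then $1\le K\le\Lambda$ if $\Lambda_0$ is large enough. Define the nondecreasing sequence
$$G_j=aK^{p(1-\gamma^j)},\qquad\text{so that}\qquad G_0=a,\quad G_{j+1}=aK(G_j/a)^\gamma.$$

Let $i_j$ be the least integer $i\ge0$ with $\beta_1^{pi}G_j\le a$. Put $t_0=1$ and $t_{j+1}=t_j+i_j+1$. Since $G_j\le a\Lambda^p$, we have $t_{J+1}\le\bar t$.

For $0\le j\le J$, prescribe at time $t_j$ the gradient $-G_j$ in coordinate 1 if $j$ is even, and in coordinate 2 if $j$ is odd. All other gradient entries are zero. Both coordinates of $x_t$ are then nondecreasing.

Consider the coordinate that receives $-G_j$, at the two times $t_{j+1}-1$ and $t_{j+1}$. These times are $t_j+i$ with $i\in\{i_j,i_j+1\}$, and this coordinate has received only zeros since $t_j$. Using (7), $\sqrt{\beta_2}=\beta_1^p$ and the minimality of $i_j$,
$$\sqrt v\le\beta_1^{pi}G_j\le a,\qquad |m|\ge\alpha\beta_1^iG_j\ge\alpha\beta_1^2\,a\,(G_j/a)^\gamma.$$
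Each of these two steps therefore increases the coordinate by at least
$$\frac{\eta}{\sqrt{\bar t}}\cdot\frac{\alpha\beta_1^2\,a\,(G_j/a)^\gamma}{a+\epsilon}\ge\frac{\kappa G_{j+1}}L.$$

By monotonicity, $x_{t_{j+1}}$ is at distance at least $\kappa G_{j+1}/L$ from every other iterate. Since $i_0=0$, the point $x_1$ is also at distance at least $\kappa G_0/L$ from every other iterate. Lemma B.1 now provides $b$.

Take $t^*=t_{J+1}$. Since $\gamma^J\le1/\Lambda$ and $K\le\Lambda$, we have $G_{J+1}\ge e^{-p}aK^p$. This gives the stated $S$. ∎

### B.3 The plateau

For $\varsigma>0$ and $T\ge1$, define
$$w=\frac{L\eta}{\varsigma+\epsilon},\qquad Q=\varsigma^2\big(1+\min\{w\sqrt T,\,T\}\big).$$

**Proposition B.3.** *Let $d\ge3$. There is a constant $c_0>0$ such that either condition below gives a noiseless $f\in\mathcal F$ with $\mathcal G_T\ge\varsigma$.*

*(i) $Q\le c_0L\Delta$.*

*(ii) $p>1$, and some $a,\Lambda$ as in Lemma B.2 satisfy*
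$$a^2+\varsigma^2\log^2\Lambda\le c_0L\Delta,\qquad Q\le c_0a^2(\Lambda/\log\Lambda)^{2p}.$$

*Proof.* Prescribe the constant gradient $-\varsigma$ in the third coordinate $z$. By (7),
$$0<z_{t+1}-z_t\le C\eta_t\,\frac{\varsigma}{\varsigma+\epsilon}.$$
For an integer $N\ge1$, let
$$\psi_N(z)=\int_z^\infty\Big(\varsigma-\frac L4\operatorname{dist}\big(y,\{z_1,\dots,z_N\}\big)\Big)_+dy.$$
This function is nonnegative and $L/4$-smooth. It satisfies $-\varsigma\le\psi_N'\le0$ everywhere and $\psi_N'(z_t)=-\varsigma$ for $t\le N$. The integrand is a maximum of $N$ tents of area $4\varsigma^2/L$, so
$$\psi_N\le\min\Big\{\frac{4N\varsigma^2}L,\ \varsigma(z_N-z_1)+\frac{4\varsigma^2}L\Big\}.$$
From now on take $N=nT$. Then $\psi_N\le CQ/L$, and under (i) we can use $F=\psi_N(z)$.

Under (ii), take $b,t^*,S$ from Lemma B.2. If $t^*\ge N$, then $F=\psi_{t^*}(z)$ suffices, because $\psi_{t^*}\le C\varsigma^2\log^2\Lambda/L$.

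Otherwise, let $\xi$ be the coordinate that makes the long step. Let $\phi(\xi)$ equal $0$ for $\xi\le\xi_{t^*}$ and $1$ for $\xi\ge\xi_{t^*}+S$, with cubic interpolation in between. Then $\phi$ is $C^1$, $|\phi'|\le2/S$ and $|\phi''|\le6/S^2$. With $b$ acting on the first two coordinates, put
$$F=b+(1-\phi(\xi))\,\psi_{t^*}(z)+\phi(\xi)\,\psi_N(z).$$

At the iterates with $t\le t^*$ we have $\phi=\phi'=0$. At later iterates we have $\phi=1$ and $\phi'=0$. So $F$ has the prescribed gradients for $t\le N$, and their norms are at least $\varsigma$.

It remains to check membership in $\mathcal F$. We have $F\ge0$ and
$$F(x_1)\le C(a^2+\varsigma^2\log^2\Lambda)/L.$$
Since $0\le\psi_{t^*}\le\psi_N$, the Hessian of $F$ is bounded almost everywhere by
$$\frac L4+\frac L4+\frac{CQ}{LS^2}+\frac{2\varsigma}S.$$
Condition (ii) gives $\varsigma^2\le Q\le Cc_0L^2S^2$. For small $c_0$, the function $F$ is therefore $L$-smooth and $nF(x_1)\le\Delta$. ∎

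### B.4 Proof of Theorem 3.2

Let $H=\Delta+L\eta^2U^2\ell^{-2p}$. For a small constant $c_1\le1/2$, put
$$\varsigma=c_1\min\{B_T+\sqrt{\epsilon B_T},\ \sqrt{L\Delta}/\ell\}.$$
Considering the cases $B_T\ge\epsilon$ and $B_T<\epsilon$ separately gives $\varsigma^2/(\varsigma+\epsilon)\le2c_1B_T$. Hence $Q\le3c_1LH$.

If $\lambda<2\Lambda_0$, then $L\eta^2=\lambda^2\epsilon^2/L\le C\Delta$. So $H\le C\Delta$, and condition (i) holds for small $c_1$.

Otherwise, take $\Lambda=\lambda/2$ and $a=\min\{1,\sqrt{c_0/2}\}\,\epsilon$. These are admissible in Lemma B.2. Moreover,
$$a^2+\varsigma^2\log^2\Lambda\le(c_0/2+c_1^2)L\Delta,\qquad LH\le L\Delta+Ca^2(\Lambda/\log\Lambda)^{2p}.$$
For small $c_1$, either (i) or (ii) holds, according to which term in the last sum is larger. ∎

### B.5 Proof of Theorem 3.3

Suppose first that $p>1$.

*Upper bound.* Choose
$$\epsilon=\sqrt{L\Delta}\,T^{-r},\qquad \eta=\sqrt{\Delta/L}\;T^{-r(1-1/p)}.$$
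Then $\lambda=T^{r/p}$ and $L\eta^2U^2\le C\Delta$. Since $r(2-1/p)=1/2$, we obtain $A_T\le C\epsilon\log T$. Theorem 3.1 gives the claim.

*Lower bound.* Fix any $\eta>0$ and $\epsilon\ge0$. Put
$$\varsigma=\frac{c_1\sqrt{L\Delta}\,T^{-r}}{\log T},\qquad w_*=T^{1/(4p-2)}\log^2T.$$
Note that $2r=\frac12+\frac1{4p-2}$, and that $\Lambda_0\le w_*\le\sqrt T$ for $T\ge T_0$.

If $w\le w_*$, then $Q\le2\varsigma^2w_*\sqrt T=2c_1^2L\Delta$. Condition (i) holds for small $c_1$.

If $w>w_*$, take $a=\varsigma$ and $\Lambda=\min\{w,\sqrt T\}\ge w_*$. Then $a^2+\varsigma^2\log^2\Lambda\le2c_1^2L\Delta$. Also $\Lambda^{2p-1}\ge\sqrt T(\log T)^{4p-2}$, so
$$Q\le2a^2\Lambda\sqrt T\le2(\log T)^{2-2p}\,a^2(\Lambda/\log\Lambda)^{2p}.$$
Since $p>1$, condition (ii) holds for small $c_1$ and $T\ge T_0$.

Now suppose $p=1$. Since $Q\le2\varsigma^2T$, condition (i) gives the lower bound $c\sqrt{L\Delta/T}$. If $\beta_1<\sqrt{\beta_2}$, apply Theorem 3.1(a) with $\epsilon=0$ and $\eta=\sqrt{\Delta/L}$. If $\beta_1=\sqrt{\beta_2}$, the upper bound above holds with every fixed $p>1$, and its exponent tends to $1/2$ as $p\downarrow1$. ∎

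## C Proof of Theorem 3.4

It suffices to work in $\mathbb R^2$.

### C.1 The convex spiral: part (a)

When $\epsilon=0$, multiplying $F$ by a positive constant leaves the iterates unchanged. It therefore suffices to construct a $1$-smooth example and then scale it down.

Let $q=\beta_1/\sqrt{\beta_2}>1$. Define unit vectors by $e_0=(1,0)$, $e_1=(0,1)$ and $e_{j+2}=-e_j$ for all integers $j$. For a large constant $K$, put
$$S_j=\eta K^{j+4},\qquad G_j=S_{j-1}/8,\qquad \xi=\alpha\eta.$$
The constants $c,C,C_1$ below are independent of $K$.

**Step 1: the gradients.** Put $t_0=1$. Phase $j\ge0$ consists of the times $t_j\le t<t_{j+1}$. In this phase prescribe $g_t=G_je_j$, with the single exception
$$g_1=G_0e_0+\xi e_{-1}.$$
Phase $j$ ends with its first step that advances by at least $S_j$ in direction $e_{j+1}$.

**Step 2: the trajectory.** In phase $j\ge1$, the gradients from earlier phases have entries of size at most $G_j/K$. For $K\ge2n/\alpha$, (7) therefore gives, in every phase $j\ge0$,
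$$\alpha/2\le\langle u_t,e_j\rangle\le n/\sqrt\delta.$$
Similarly, $\alpha\le\langle u_1,e_{-1}\rangle\le n/\sqrt\delta$.

The other coordinate receives zero gradients during the phase, apart from time $1$. Its update is thus multiplied by $q$ at every step. The step at time $t_j+i$ advances in direction $-e_{j-1}=e_{j+1}$ by
$$s_i=\rho\,\eta_{t_j+i}\,q^i,\qquad \alpha/2\le\rho\le qn/\sqrt\delta,$$
where $\rho$ depends only on the phase. By (2), $s_i$ is unbounded, so the phase ends, say at $i=D$.

For large $K$ we have $s_0<S_j$. Hence $S_j\le s_D\le qS_j$. By (2) again,
$$\sum_{i\le D}s_i\le s_D\sum_{i\ge0}q^{-i}\sqrt{1+i}\le CS_j,\qquad s_D\ge c\,\eta_{t_j}(1+D)^2.$$
The total movement in direction $-e_j$ during the phase is therefore at most
$$C\eta_{t_j}(1+D)\le C\sqrt{\eta S_j}\le S_{j-1}/8\tag{8}$$
for large $K$.

Put $y_t=x_t-g_t$. Summing over the phases gives
$$\|x_t\|\le C_1S_j\quad(t\le t_{j+1}),\qquad \|y_t\|\le C_1S_j\quad(t<t_{j+1}).\tag{9}$$

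**Step 3: the walls.** Define affine functions
$$\ell_j(y)=G_j\big(\langle e_j,y-x_{t_j}\rangle+S_{j-1}/2\big),\qquad \ell_*(y)=\ell_0(y)+\xi\big(\langle e_{-1},y\rangle+\xi\big).$$
Let $t$ be in phase $j$. By (8) and $G_j=S_{j-1}/8$,
$$\ell_j(y_t)\ge G_jS_{j-1}/4>0.$$
We check that no other wall is higher at $y_t$ when $K$ is large.

- *Wall $j+1$.* The last step of phase $j$ gives $\langle e_{j+1},x_t-x_{t_{j+1}}\rangle\le-S_j$. Replacing $x_t$ by $y_t$ changes this by at most $\xi\le S_j/2$. So $\ell_{j+1}(y_t)\le0$.
- *Walls $i\ge j+2$.* By (9), $\langle e_i,x_{t_i}\rangle\ge S_{i-1}-C_1S_{i-2}$ and $\|y_t\|\le C_1S_{i-2}$. So $\ell_i(y_t)\le0$ if $K\ge4C_1$.
- *Wall $j-1$, for $j\ge1$.* The coordinate $\langle e_{j-1},x\rangle$ decreases throughout phases $j-1$ and $j$. So $\ell_{j-1}(y_t)\le G_{j-1}S_{j-2}/2=G_jS_{j-1}/(2K^2)$.
- *Walls $i\le j-2$.* By (9), $\ell_i(y_t)\le CG_{j-2}S_j=CG_jS_{j-1}/K$.
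- *The wall $\ell_*$.* At $y_1=-g_1$, it equals $\ell_0$. At later times in phase $0$, we have $\langle e_{-1},y_t\rangle\le-\alpha\eta=-\xi$, so $\ell_*(y_t)\le\ell_0(y_t)$. In phase $j\ge1$, it exceeds $\ell_0(y_t)$ by at most $C\eta S_j\le CG_jS_{j-1}/K$, and $\ell_0(y_t)\le CG_jS_{j-1}/K$ by the previous two cases.

Thus $\Phi=\sup\{0,\ell_*,\ell_0,\ell_1,\dots\}$ is a proper closed convex function with $g_t\in\partial\Phi(y_t)$ for every $t$. The active wall is $\ell_*$ at $t=1$, and $\ell_j$ at all other times in phase $j$.

**Step 4: smoothing.** Let
$$F(x)=\min_y\big\{\Phi(y)+\tfrac12\|x-y\|^2\big\}.$$
For a proper closed convex $\Phi$, this envelope is convex and $1$-smooth. Its gradient is $x-y$, where the minimizer $y$ is characterized by $x-y\in\partial\Phi(y)$ (Moreau, 1965). Therefore
$$\nabla F(x_t)=g_t,\qquad F(x_t)\ge\tfrac12\|g_t\|^2\to\infty.$$
Continuity of $F$ forces $\|x_t\|\to\infty$. Finally, $\Phi\ge\max\{0,\ell_0,\ell_1,\ell_2,\ell_3\}$. So $F$ is nonnegative and coercive, and it attains its minimum. ∎

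### C.2 The boundary: part (b)

Let $\beta_1=\sqrt{\beta_2}$, and prescribe $g_t=-a(\beta_1^t,1)$ with $a>0$. In the first coordinate,
$$|m_t|\ge\alpha\,a\,t\,\beta_1^t,\qquad v_t\le a^2\beta_2^t(1+\delta t)\le2ta^2\beta_1^{2t}.$$
By (2), every step increases this coordinate by at least $\alpha\eta/\sqrt2$, whatever the value of $a$.

Since $a\le\|g_t\|\le\sqrt2\,a$, Lemma B.1 applies for small $a$. It gives an $L$-smooth $F\ge0$ with $nF(x_1)\le\Delta$ and $\|\nabla F(x_t)\|\ge a$ for all $t$. ∎
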